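# GLOBAL REDUCTION OF NONLINEAR INEQUALITY CONSTRAINTS TO SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H:R^n\to R^m$, $m\le n$, be a smooth constraint map whose Jacobian has full rank and is bounded, together with its pseudo-inverse, on all of $R^n$. We ask whether a homeomorphism of $R^n$ can turn the constraints $H\le0$ into $m$ simple bounds. This is possible for every such $H$ if and only if $n-m\le2$, and for every such $H$ with convex components if and only if $m=1$ or $n-m\le3$. It is possible in all dimensions when the global condition number of the Jacobian is below $2/\sqrt3$. On the other hand, for all $n-m\ge3$ there are counterexamples whose condition numbers and Hessians are bounded by one absolute constant. For convex constraints with $m\ge2$ and $n-m\ge6$, the sets $H^{-1}(0)$ are, up to diffeomorphism, exactly the interiors of compact contractible manifolds.

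*Key words:* Inequality constrained optimization; Bound constraints; Change of variables; Condition number; Whitehead manifold.

## 1. Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad H(x)\le0, \tag{1.1}$$

where $H=(h_1,\dots,h_m)^T:R^n\to R^m$ is smooth and $1\le m\le n$. Put $A(x)=(\nabla h_1(x),\dots,\nabla h_m(x))$. We call $H$ *uniformly regular* if $A(x)$ has rank $m$ everywhere and the global condition number

$$\kappa(H)=\sup_x\|A(x)\|\cdot\sup_x\|A(x)^+\|$$

is finite. We call $H$ *reducible* if there is a homeomorphism $\varphi$ of $R^n$ such that

$$H(\varphi(y))=(y_1,\dots,y_m)^T, \tag{1.2}$$

and *smoothly reducible* if $\varphi$ can be taken to be a diffeomorphism. In the variables $y$, problem (1.1) has only bound constraints.

Uniform regularity is the condition on $A$ under which Tong and Zhou [22, AS.3–AS.4] analyze their trust-region method, here imposed on the whole space. They also assume bounded Hessians, and our counterexamples have this property. Their bound on the values of $H$ must be dropped on the whole space, since $H$ is onto. They observe that the problems of [4] reduce to bound constrained ones, and they distinguish (1.1) from those problems by counting the bounds. This raises a question: is every uniformly regular problem (1.1) nevertheless a bound constrained problem in other coordinates?

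Locally the answer is yes, by the inverse function theorem; see [10] for uses of this normal form. Globally, $H$ is known to be a trivial fibration [15], so the answer depends only on the fiber $H^{-1}(0)$. The papers [1], [16] study nonsmooth maps with analogous two-sided bounds, called Lipschitz quotients, and [16] describes the level sets of such functions in the plane. The closest work is [2], extended in [20]. It shows that every contractible manifold is the set of minimizers of a smooth Polyak–Łojasiewicz function on a Euclidean space. That condition bounds the gradient only from below. With a one-sided bound any contractible fiber is easy to realize (Remark 6.1), but with a two-sided bound this is false (Theorem 6.1).

For uniformly regular maps we prove the following.

1. Every $H$ is reducible if and only if $n-m\le2$. For $n-m\ge3$ there are irreducible maps with $\kappa(H)\le\kappa_0$, an absolute constant (Theorem 3.1). The basic example is a function on $R^4$ whose gradient norm lies between two positive constants and whose zero set is the Whitehead manifold.
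2. If $\kappa(H)<2/\sqrt3$, then $H$ is reducible, whatever $n$ and $m$ are. When $m=1$ or $n-m=3$, the condition $\kappa(H)<\sqrt2$ suffices (Theorem 4.1). These reductions are smooth if $n-m\ne4$.
3. Every $H$ with convex components is reducible if and only if $m=1$ or $n-m\le3$. For $m\ge2$ and $n-m\ge6$ we determine all zero sets of such maps (Theorem 5.1).

The positive answer for $n-m\le2$ follows at once from classical facts. The other results appear to be new. We do not determine the exact condition number at which reduction can first fail.

Section 2 states the criterion for reduction, and Section 3 constructs the irreducible maps. Well-conditioned constraints are treated in Section 4 and convex constraints in Section 5. Section 6 exhibits contractible manifolds that are never zero sets.

Throughout, smooth means $C^\infty$, norms are Euclidean, $k=n-m$, and $F=H^{-1}(0)$.

## 2. A criterion for reduction

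Let $H$ be uniformly regular and write $\kappa=\kappa(H)$. After multiplying $H$ by a positive constant we may assume

$$\|A(x)^+\|\le1,\qquad\|A(x)\|\le\kappa .$$

In particular $H$ is $\kappa$-Lipschitz. Let $\Lambda(x,v)$ be the value at time 1 of the solution of

$$\dot\xi=(A(\xi)^+)^Tv,\qquad\xi(0)=x,$$

and put $r(x)=\Lambda(x,-H(x))$. This flow is the continuous form of the quasi-normal step [22, (7.1)]. The next lemma is classical; compare [15].

**Lemma 2.1.** *The maps $\Lambda$ and $r$ are smooth, $r$ is a retraction of $R^n$ onto $F$, and*

$$H(\Lambda(x,v))=H(x)+v,\qquad\|\Lambda(x,v)-x\|\le\|v\|,\qquad\|r(x)-x\|\le\|H(x)\|. \tag{2.1}$$

*Moreover $(H,r):R^n\to R^m\times F$ is a diffeomorphism, and $F$ is a contractible $k$-manifold.*

*Proof.* The vector field has norm at most $\|v\|$, so it is complete, and $\frac{d}{dt}H(\xi)=v$. This gives (2.1). Since $\Lambda(\Lambda(x,v),-v)=x$, the inverse of $(H,r)$ is $(v,p)\mapsto\Lambda(p,v)$. A retract of $R^n$ is contractible. □

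From now on we translate so that $0\in F$. Recall that $F$ is *simply connected at infinity* if for every $R$ there is $R'$ such that every loop in $F\cap\{\|x\|>R'\}$ contracts in $F\cap\{\|x\|>R\}$. This is a topological property, and $R^k$ has it for $k\ge3$. We use two known facts about a contractible smooth $k$-manifold without boundary.

* If $k\le2$, it is diffeomorphic to $R^k$.
* If $k\ge3$ and it is simply connected at infinity, it is homeomorphic to $R^k$, and diffeomorphic to $R^k$ if $k\ne4$. See [21] for $k\ge5$, [5] for $k=4$, and [8] with the Poincaré conjecture [12] for $k=3$.

**Proposition 2.1.** *The map $H$ is reducible (smoothly reducible) if and only if $F$ is homeomorphic (diffeomorphic) to $R^k$. Hence it is smoothly reducible for $k\le2$. For $k\ge3$ it is reducible if and only if $F$ is simply connected at infinity, and it is then smoothly reducible if $k\neq4$.*

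*Proof.* If (1.2) holds, then $F=\varphi(\{0\}\times R^k)$. Conversely, an identification of $F$ with $R^k$ turns $(H,r)^{-1}$ into the required $\varphi$. The rest follows from the two facts above. □

**Remark 2.1.** Irreducibility cannot be removed by describing the feasible set differently. Suppose a diffeomorphism of $R^n$ carries $\{H\le0\}$ onto a product of closed intervals. It carries $F$, the set of corners of highest order, onto the corresponding set of the box. The components of that set are affine subspaces, so $H$ is smoothly reducible.

## 3. Irreducible constraints

The example is self-similar at infinity. It uses the classical fact that the clasp in Whitehead's construction comes undone in four dimensions [6]. Semmes [17] repeated such patterns self-similarly in $R^4$ to build metric spaces without good parametrizations. Here the pattern must also carry a function without critical points.

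### 3.1. A self-similar extension

For $\lambda>1$ let $\delta(x)=x/\lambda$ on $R^4$, and let $\mathcal W=\{x\in R^4:x_3\le-|x_1|\}$.

**Lemma 3.1.** *Let $O\subset R^4$ be bounded, open and star-shaped about $0$. Let $G:O\to O$ be a smooth embedding, and let $u:O\to R$ be smooth without critical points. Assume that*

*(a) $G(O)$ and $\delta(O)$ are relatively compact in $O$, and $G=\delta$ near $0$;*

*(b) $u\circ G=u/\lambda$;*

*(c) $G=\delta$ and $u=x_4$ on $O\cap\mathcal W$, and $G(O)\cap\mathcal W=\delta(O\cap\mathcal W)$.*

*Then there is a smooth $h:R^4\to R$, equal to $x_4$ on $\mathcal W$, such that*

$$0<c_1\le\|\nabla h\|\le c_2,\qquad\|\nabla^2h\|\le c_2 \tag{3.1}$$

*for some constants $c_1,c_2$. Its zero set is diffeomorphic to the direct limit of $Z\xrightarrow{G}Z\xrightarrow{G}\cdots$, where $Z=u^{-1}(0)$.*

*Proof.* We first extend $G$, by the shrinking argument of the disc theorem [14]. Choose a compact star-shaped set $K\subset O$ whose interior $V$ contains $G(O)\cup\delta(O)$. Let $\chi$ be smooth, compactly supported in $O$ and equal to 1 on $K$. Let $\sigma$ be the time-$\tau$ map of the vector field $-\chi(x)x$. It preserves rays from $0$, and $\sigma(x)=e^{-\tau}x$ on $K$. Take $\tau$ so large that $G=\delta$ on $\sigma(K)$.

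The maps $G\sigma G^{-1}$ and $\delta\sigma\delta^{-1}$ extend by the identity to diffeomorphisms of $R^4$ supported in $V$. Put

$$\psi=(G\sigma G^{-1})^{-1}(\delta\sigma\delta^{-1}),\qquad E=\psi\delta .$$

For $x\in K$ we have $\delta\sigma(x)=G\sigma(x)$, and so $E(x)=G(x)$. Also $E=\delta$ outside $\lambda K$, and $E(\lambda^{j+1}K)=\lambda^jK$ for $j\ge0$. Thus every orbit of $E$ enters $V$ and stays there. Define

$$h(x)=\lambda^ju(E^j(x))\quad\text{whenever }E^j(x)\in V .$$

By (b) this does not depend on $j$. The function $h$ is smooth, has no critical points, and satisfies $h\circ E=h/\lambda$. Outside $\lambda K$ we therefore have

$$\nabla h(x)=\nabla h(x/\lambda),\qquad\nabla^2h(x)=\lambda^{-1}\nabla^2h(x/\lambda).$$

Repeated division by $\lambda$ brings any point into the compact set $\lambda K$. This proves (3.1).

By (c), the maps $G\sigma G^{-1}$ and $\delta\sigma\delta^{-1}$ agree on $\mathcal W$. Hence $E=\delta$ on $\mathcal W$, and there $h(x)=\lambda^ju(\lambda^{-j}x)=x_4$.

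Finally, $h^{-1}(0)$ is the increasing union of the sets $E^{-j}(Z\cap V)$. This is the direct limit of $G$ on $Z\cap V$. It equals the direct limit on $Z$, because $G(Z)\subset Z\cap V$. □

### 3.2. One constraint in four variables

Let $D$ be the open unit disc and let $T=(R/4\mathbb Z)\times D$. Let $\pi:R\times R^2\to(R/4\mathbb Z)\times R^2$ be the projection, and write $p=(p_1,p_2,p_3)$ for points of $R\times R^2$.

Let $\Gamma\subset T$ be the Whitehead curve, the null-homotopic curve that runs along $T$ and clasps itself. Let $e:T\to T$ be an embedding onto a tube about $\Gamma$, with the standard framing. The direct limit of $T\xrightarrow{e}T\xrightarrow{e}\cdots$ is the Whitehead manifold. It is contractible but not simply connected at infinity [13], [25].

**Lemma 3.2.** *There is a smooth function $h$ on $R^4$ that satisfies (3.1), equals $x_4$ on $\mathcal W$, and has the Whitehead manifold as its zero set.*

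*Proof.* Place $\Gamma$ so that it consists of a short segment $J$ of the $p_1$-axis, centered at $0$, and an open arc in $\{p_3>0\}$. Its lift $\tilde\Gamma$ through $0$ is a closed curve in $(-L,L)\times D$ for some $L>2$. Put

$$O'=\{p\in(-L,L)\times D:\ p_3>0\text{ or }|p_1|<2\},\qquad O=O'\times(-1,1).$$

These sets are open and star-shaped, and $\tilde\Gamma\subset O'$.

Let $\mathcal W_0=\{p\in R\times\bar D:p_3\le-|p_1|\}$. The local diffeomorphism $\pi$ is injective on the compact set $\tilde\Gamma\cup\mathcal W_0$, and hence on a neighborhood of it. So there is a compactly supported smooth function $a$ with $a(\pi(p))=p_1$ on a neighborhood $N$ of that set. Define

$$u(p,s)=s+p_1-a(\pi(p)),\qquad(p,s)\in O.$$

This function is bounded and $\partial u/\partial s=1$.

For large $\lambda$, take $e$ onto the tube of radius $1/\lambda$ about $\Gamma$, parametrized so that $e(\pi(p))=\pi(p/\lambda)$ for $|p_1|\le1$. Let $\tilde e$ be its lift onto the tube about $\tilde\Gamma$. We choose $\lambda$ so large that

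(i) $\tilde e(T)$ is relatively compact in $N\cap O'$;

(ii) $\tilde e(w)\in\mathcal W_0$ only if $w\in\pi(\mathcal W_0)$;

(iii) $\lambda>2\sup|u|$, and $\delta(O)$ is relatively compact in $O$.

To see that (ii) can be arranged, note that $\tilde\Gamma$ meets $\mathcal W_0$ only at $0$. A thin tube therefore meets $\mathcal W_0$ only over $J$. At such a point $|p_1|\le-p_3<1/\lambda$, so the point is $\tilde e(\pi(\lambda p))$ with $\lambda p\in\mathcal W_0$.

Now set

$$G(p,s)=\big(\tilde e(\pi(p)),\ u(p,s)/\lambda\big).$$

This is a local diffeomorphism. If $G(p,s)=G(p',s')$, then $\pi(p)=\pi(p')$ and $s+p_1=s'+p_1'$. Since $p_1-p_1'\in4\mathbb Z$ and $|s-s'|<2$, the two points coincide. So $G$ is an embedding.

We check the hypotheses of Lemma 3.1. Near $0$ and on $O\cap\mathcal W$ we have $u=s$ and $G=\delta$. With (i) and (iii), this gives (a). Since $u(p,s)=s$ for $p\in\tilde e(T)$, (b) holds. If $G(p,s)\in\mathcal W$, then $\pi(p)\in\pi(\mathcal W_0)$ by (ii). Thus $p_3\le0$, so $|p_1|<2$ by the definition of $O'$, and hence $p\in\mathcal W_0$. This completes (c).

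The maps $\alpha:Z\to T$, $\alpha(p,s)=\pi(p)$, and $\beta:T\to Z$, $\beta(w)=(\tilde e(w),0)$, are open embeddings. They satisfy $\beta\alpha=G|_Z$ and $\alpha\beta=e$. So the direct limits of $G|_Z$ and of $e$ are diffeomorphic, and Lemma 3.1 applies. □

### 3.3. All dimensions

**Theorem 3.1.** *Every uniformly regular map $R^n\to R^m$ is reducible if and only if $n-m\le2$. There is an absolute constant $\kappa_0$ such that, whenever $n-m\ge3$, some irreducible $H$ satisfies*

$$\|A^+\|\le1,\qquad\|A\|\le\kappa_0,\qquad\|\nabla^2h_i\|\le\kappa_0\quad(i=1,\dots,m).$$

*Proof.* By Proposition 2.1, only the examples are needed. Take $h$ from Lemma 3.2 and put

$$g_3(x)=h\Big(x_1,\ x_2,\ x_3-1-\sqrt{1+x_1^2},\ x_4\Big).$$

Then $g_3$ satisfies (3.1), with new constants $c_1,c_2$, and $g_3=x_4$ on $\{x_3\le1\}$. For $k\ge4$ define a function on $R^{k+1}$ by

$$g_k(x_1,x_2,w,x_4)=g_3(x_1,x_2,\|w\|,x_4),\qquad w\in R^{k-2}.$$

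It equals $x_4$ for $\|w\|\le1$, so it is smooth. Also $c_1\le\|\nabla g_k\|\le c_2$. The Hessian of $\|w\|$ has norm at most 1 for $\|w\|\ge1$, so $\|\nabla^2g_k\|\le2c_2$.

Put $F_k=g_k^{-1}(0)$. The manifold $F_3$ is the Whitehead manifold. We claim that no $F_k$ is simply connected at infinity. Let $k\geq4$ and $M=F_3\cap\{x_3\ge0\}$. Replacing $w$ by $\|w\|$ maps $F_k$ onto $M$, and $w=(x_3,0,\dots,0)$ defines a section of this map. Both maps preserve norms. So if $F_k$ were simply connected at infinity, $M$ would be as well.

The set $F_3\cap\{x_3\le0\}$ is the flat half-space $\{x_4=0,\ x_3\le0\}$. A loop in $F_3$ far from the origin can be perturbed to miss the negative $x_3$-axis. It can then be moved into $M$ at constant norm, along great circles leading away from that axis. Thus $F_3$ would also be simply connected at infinity, which is false. This proves the claim.

Finally, on $R^{k+1}\times R^{m-1}$ take $H(x,y)=(g_k(x)/c_1,\ y)$. Its zero set is $F_k\times\{0\}$, so it is irreducible. The bounds hold with $\kappa_0=2c_2/c_1$. □

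## 4. Well-conditioned constraints

We first estimate $H$ along the rays from the origin through points of $F$.

**Lemma 4.1.** *Let $x\in F$.*

*(i) If $\kappa\le2/\sqrt3$ and $1\le\tau\le3$, then $\|H(\tau x)\|\le\kappa\tau\|x\|/\sqrt3$.*

*(ii) If $\kappa<\sqrt2$ and $0\le\tau\le1$, then $\|H(\tau x)\|\le\beta\|x\|/2$, where $\beta=\kappa/\sqrt{4-\kappa^2}<1$.*

*Proof.* We use the identity

$$(1-\theta)\|y\|^2+\theta\|y-p\|^2=\|y-\theta p\|^2+\theta(1-\theta)\|p\|^2. \tag{4.1}$$

Put $v=H(\tau x)$.

(i) Take $p=\tau x$, $\theta=1/\tau$ and $y=\Lambda(x,-3\theta v)$. By (2.1) and the Lipschitz bound,

$$\|y-\theta p\|\le3\theta\|v\|,\qquad\kappa\|y\|\ge3\theta\|v\|,\qquad\kappa\|y-p\|\ge(1+3\theta)\|v\|.$$

Substitution in (4.1) gives

$$(\theta+15\theta^2-9\kappa^2\theta^2)\|v\|^2\le\kappa^2\theta(1-\theta)\|p\|^2 .$$

Since $9\kappa^2\le12$ and $\theta\ge1/3$, we obtain $\|v\|^2\le\kappa^2\|p\|^2(1-\theta)/(1+3\theta)\le\kappa^2\|p\|^2/3$.

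(ii) Take $p=x$, $\theta=\tau$ and $y=\Lambda(\tau x,v)$. Then $\|y-\theta p\|\le\|v\|$ and $H(y)=2v$. So $\kappa\|y\|$ and $\kappa\|y-p\|$ are both at least $2\|v\|$. Now (4.1) gives $4\|v\|^2\le\kappa^2(\|v\|^2+\|x\|^2/4)$. □

The next lemma uses Tucker's theorem [23]: an open, connected, orientable, irreducible 3-manifold is the interior of a compact manifold if every component of the complement of every compact subpolyhedron has finitely generated fundamental group. Irreducible here means that every embedded 2-sphere bounds a ball.

**Lemma 4.2.** *Let $k=3$. Suppose there are $\beta<1$ and $R_0$ such that $\|H(\tau x)\|\le\beta\|x\|/2$ for all $x\in F$ with $\|x\|\ge R_0$ and all $\tau\in[1/2,1]$. Then $F$ is diffeomorphic to $R^3$.*

*Proof.* Let $K\subset F$ be a compact subpolyhedron and let $x_0\in F\setminus K$. Choose $R>\max\{R_0,\|x_0\|\}$ with $K\subset\{\|x\|<(1-\beta)R/2\}$. Let $\chi:[0,\infty)\to[1/2,1]$ be continuous, equal to 1 on $[0,R]$ and to $1/2$ on $[2R,\infty)$. On $F$ put

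$$\Psi_t(x)=r\big((1-t+t\chi(\|x\|))x\big),\qquad0\le t\le1 .$$

This homotopy starts at the identity and fixes the points with $\|x\|\le R$. At the other points, (2.1) gives $\|\Psi_t(x)\|\ge(1-\beta)\|x\|/2$. So it maps $F\setminus K$ into itself. Moreover

$$\|\Psi_1(x)\|\le\max\{3R,\ (1+\beta)\|x\|/2\}.$$

Let $N$ be a compact subpolyhedron containing $F\cap\{\|x\|\le3R\}$. Iterating $\Psi_1$ deforms every loop at $x_0$ in $F\setminus K$ into $N\setminus K$. The latter set has the homotopy type of a finite complex, so $\pi_1(F\setminus K,x_0)$ is finitely generated.

By the Poincaré conjecture, every embedded 2-sphere in $F$ bounds a ball. Tucker's theorem shows that $F$ is the interior of a compact contractible 3-manifold. By the Poincaré conjecture again, that manifold is a ball. □

We include the proof of the following standard fact.

**Lemma 4.3.** *If $k\ge3$ and there is a proper map $g:R^k\to F$ of degree $\pm1$, then $F$ is simply connected at infinity.*

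*Proof.* Given a compact set $K\subset F$, choose a closed ball $B\supset g^{-1}(K)$ and a compact $k$-dimensional submanifold $K'\supset K\cup g(B)$. Every loop far enough out lies in an unbounded component $U$ of $F\setminus K'$.

The components of $g^{-1}(U)$ map properly to $U$, and their degrees sum to $\pm1$. A bounded component does not map onto $U$, so its degree is 0. There is only one unbounded component $U'$. Hence $g:U'\to U$ has degree $\pm1$ and is surjective on fundamental groups. Now $U'$ lies in the simply connected set $R^k\setminus B$, whose image misses $K$. So every loop in $U$ contracts in $F\setminus K$. □

**Theorem 4.1.** *Let $H$ be uniformly regular, and suppose that either*

*(a) $\kappa(H)<2/\sqrt3$, or*

*(b) $\kappa(H)<\sqrt2$, and $m=1$ or $n-m=3$.*

*Then $H$ is reducible, and it is smoothly reducible if $n-m\ne4$.*

*Proof.* By Proposition 2.1 we may assume $k\ge3$, and it suffices to show that $F$ is simply connected at infinity.

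(a) Put $\Phi(x)=r(3x)$ for $x\in F$. Lemma 4.1(i) and (2.1) give

$$\|\Phi(x)\|\ge(3-\sqrt3\kappa)\|x\|,\qquad\|r(\tau x)\|\ge\|x\|/3\quad(1\le\tau\le3),$$

and $3-\sqrt3\kappa>1$. Let $\ell$ be a loop in $F\cap\{\|x\|>3R\}$. The homotopy $r(\tau x)$, repeated $j$ times, deforms $\ell$ to $\Phi^j\circ\ell$ within $F\cap\{\|x\|>R\}$.

Since $F$ is contractible and $k\ge3$, general position gives a singular disc in $F\setminus\{0\}$ bounded by $\ell$. This disc has positive distance from $0$. For large $j$, its image under $\Phi^j$ lies in $\{\|x\|>R\}$. Hence $\ell$ contracts in $F\cap\{\|x\|>R\}$.

(b) The case $k=3$ follows from Lemmas 4.1(ii) and 4.2. Let $m=1$, write $H=h$, and fix $\theta\in(\kappa/\sqrt2,1)$. For $R>0$ put

$$P_R^\pm=\{\omega\in R^n:\ \|\omega\|=1,\ \pm h(R\omega)\ge\theta R\}.$$

These sets are compact. They are nonempty, because the curves $t\mapsto\Lambda(0,\pm t)$, $t\geq 0$, are unbounded and satisfy $\pm h(x)\ge\|x\|$. If $p\in P_R^+$ and $q\in P_R^-$, then $\|p-q\|\ge2\theta/\kappa>\sqrt2$, so $p^Tq<0$.

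We claim that $0\notin\operatorname{conv}(P_R^+\cup-P_R^-)$. Otherwise $z=\sum a_ip_i=\sum b_jq_j$, with $p_i\in P_R^+$, $q_j\in P_R^-$ and nonnegative coefficients that are not all zero. Taking inner products with a point of $P_R^-$ or of $P_R^+$ shows that $z\ne0$. But $\|z\|^2=\sum a_ib_jp_i^Tq_j\le0$, a contradiction.

By separation, the convex set

$$V_R=\{v:\ \pm v^T\omega>0\text{ for all }\omega\in P_R^\pm\}$$

is nonempty, and it does not contain $0$. By compactness, each $v\in V_R$ belongs to $V_{R'}$ for $R'$ near $R$. Also $\nabla h(0)\in V_R$ for small $R$. A partition of unity now gives a smooth selection $v(R)\in V_R$ that equals $\nabla h(0)$ for small $R$.

Choose linear isometries $Q(R):R^k\to v(R)^\perp$ that depend smoothly on $R\geq0$ and are constant near $R=0$. Put

$$g(y)=r\big(Q(\|y\|)y\big).$$

A unit vector orthogonal to $v(R)$ lies in neither $P_R^+$ nor $P_R^-$. Hence $|h(Q(\|y\|)y)|\le\theta\|y\|$, and (2.1) gives $\|g(y)\|\ge(1-\theta)\|y\|$. So $g$ is proper and $g^{-1}(0)=\{0\}$. Its differential at $0$ is $Q(0)$, an isomorphism onto $T_0F$. Thus $g$ has degree $\pm1$, and Lemma 4.3 applies. □

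**Remark 4.1.** Let $\kappa^*(n,m)$ be the infimum of $\kappa(H)$ over irreducible maps. It is infinite for $n-m\le2$. In all other dimensions, Theorems 3.1 and 4.1 give $2/\sqrt3\le\kappa^*(n,m)\le\kappa_0$.

## 5. Convex constraints

Call $H$ *convex* if every $h_i$ is convex.

### 5.1. The zero set at infinity

**Lemma 5.1.** *If $H$ is convex and uniformly regular, there is a nonincreasing function $\varepsilon(R)$, tending to $0$ as $R\to\infty$, such that*

$$\|H(\tau x)\|\le\varepsilon(R)\,\|\tau x\|\qquad(x\in F,\ \tau>0,\ \|x\|\ge R,\ \|\tau x\|\ge R). \tag{5.1}$$

*Proof.* Since $H(0)=0$, the functions $\omega\mapsto h_i(t\omega)/t$ are nondecreasing in $t$. On the unit sphere they are uniformly bounded and $\kappa$-Lipschitz, so they converge uniformly as $t\to\infty$. Let $\varepsilon(R)$ be the supremum of $\|H(t\omega)/t-H(t'\omega)/t'\|$ over $\|\omega\|=1$ and $t,t'\ge R$. Now take $t=\|\tau x\|$ and $t'=\|x\|$. □

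We shall use three published results.

* (Hanner [7].) A compact metric space is an absolute neighborhood retract (ANR) if its identity map is homotopic, by arbitrarily small homotopies, to maps that factor through ANRs.
* (West [24].) A compact ANR has the homotopy type of a finite complex.
* (Siebenmann [18].) A one-ended open smooth manifold of dimension at least 6 is the interior of a compact smooth manifold if the following two conditions hold. First, every closed neighborhood of infinity that is a submanifold with compact boundary has the homotopy type of a finite complex. Second, $\pi_1$ is stable at infinity: for some cofinal sequence $U_0\supset U_1\supset\cdots$ of connected open neighborhoods of infinity, the images $I_j$ of $\pi_1(U_{j+1})\to\pi_1(U_j)$ satisfy $I_{j+1}\cong I_j$ under the induced maps.

The use of a compactification to verify the first condition follows [3].

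**Lemma 5.2.** *If $H$ is convex and uniformly regular and $k\ge6$, then $F$ is the interior of a compact contractible smooth manifold.*

*Proof.* A contractible manifold of dimension at least 2 has one end. We verify Siebenmann's two conditions.

Let $N$ be as in the first condition. Compactify $R^n$ to a closed ball by $x\mapsto x/(1+\|x\|)$, and let $\bar N$ be the closure of $N$. Write its points as $t\omega$ with $\|\omega\|=1$ and $0\le t\le\infty$. Define

$$T_R(t\omega)=t\omega\quad(t\le R),\qquad T_R(t\omega)=r(R\omega)\quad(t\ge R).$$

In the second case, (2.1) and (5.1) give $\|T_R(t\omega)-R\omega\|\le\varepsilon(R)R$; for $t=\infty$ this follows by continuity. Thus $T_R$ maps $\bar N$ into $N$ for large $R$. It is continuous in $R$ and in the point, and it tends uniformly to the identity as $R\to\infty$.

By Hanner's theorem, $\bar N$ is an ANR. The same homotopy shows that $N\subset\bar N$ is a homotopy equivalence. West's theorem now gives the first condition.

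For the second condition, choose $R_0$ with $\varepsilon(R_0)\le1/4$. If $x\in F$ and $\|x\|\ge R_0$, then $\|r(\tau x)\|\ge\frac34\tau\|x\|$ for $1\le\tau\le2$. Repeating this homotopy gives maps $q_t$, $t\ge0$, with $q_0$ the inclusion, $q_{i+t}=q_tq_i$ for integers $i\geq0$, and

$$\|q_t(x)\|\ge\tfrac34\left(\tfrac32\right)^{\lfloor t\rfloor}\|x\|.$$

Let $U_j$ be the unbounded component of $F\cap\{\|x\|>2^jR_0\}$. Fix one ray $t\mapsto q_t(x_0)$. Take the base point of $U_j$ on this ray, at an integer time after which the ray stays in $U_j$.

The homotopy $q_t$ moves a based loop in $U_{j+1}$ into $U_{j+2}$. During this motion the loop stays in $U_j$ and its base point follows the ray. So $I_{j+1}\to I_j$ is onto. Next, suppose a loop in $U_{j+2}$ bounds a disc in $U_j$. The homotopy keeps the loop in $U_{j+1}$ and eventually moves the whole disc into $U_{j+1}$. So $I_{j+1}\to I_j$ is one-to-one.

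Siebenmann's theorem applies. The resulting compact manifold is homotopy equivalent to $F$, and hence contractible. □

### 5.2. Construction and classification

**Lemma 5.3.** *Let $C$ be a compact smooth $k$-manifold such that $C\times[-1,1]$, with corners rounded, is diffeomorphic to the ball $D^{k+1}$. Then for every $m\ge2$ there is a convex uniformly regular $H:R^{k+m}\to R^m$, with bounded Hessians, whose zero set is diffeomorphic to $\operatorname{int}C$.*

*Proof.* Put $M=\operatorname{int}C$. Using a collar, choose a proper smooth function $\rho:M\to[0,\infty)$ that has no critical values in $[1/2,\infty)$ and satisfies $\{\rho\le1\}\cong C$. Choose a vector field $X_0$ on $M$ with $X_0\rho=\chi(\rho)$, where $0\le\chi\le1$, $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[3/4,\infty)$.

On $M\times R$ consider the complete vector field $X=X_0+s\,\partial_s$ and the set $N=\{\rho+s^2\le1\}$. The set $N$ is $C\times[-1,1]$ with rounded corners. Outside $\operatorname{int}N$ we have $X(\rho+s^2)\ge1/2$. So the flow of $X$ identifies the complement of $\operatorname{int}N$ with $\partial N\times[0,\infty)$.

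By uniqueness of collars, some diffeomorphism $D^{k+1}\to N$ carries the radial field $\sum x_i\partial_i$ to $X$ near the boundary. Extend it along the two flows to a diffeomorphism $R^{k+1}\to M\times R$, and let $g$ be the pullback of $s$. Then $g$ has no critical points and $g^{-1}(0)\cong M$. Since $Xs=s$, the function $g$ is positively homogeneous of degree one on $\{\|x\|\ge1\}$. Hence $0<c_1\le\|\nabla g\|\le c_2$ everywhere, and

$$\nabla^2g(x)\,x=0,\qquad\|\nabla^2g(x)\|\le c_2/\|x\|\qquad(\|x\|\ge1).$$

The Hessian of $q(x)=\sqrt{1+\|x\|^2}$ is positive definite and acts on $x^\perp$ as multiplication by $1/q(x)$. Therefore $bq\pm g$ are convex for a large constant $b$. On $R^{k+1}\times R$ put

$$h_1(x,y)=bq(x)+g(x)-y,\qquad h_2(x,y)=bq(x)-g(x)-y .$$

The common zero set is $\{g=0,\ y=bq\}$, which is diffeomorphic to $M$. Gradients and Hessians are bounded. The norm of $\alpha\nabla h_1+\beta\nabla h_2$ is at least $|\alpha+\beta|$, and also at least $c_1|\alpha-\beta|-b|\alpha+\beta|$. So $A^+$ is bounded. For $m>2$, add $m-2$ new variables and use them as the remaining constraint functions. □

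**Theorem 5.1.** *(a) If $m=1$ or $n-m\le3$, every convex uniformly regular map $R^n\to R^m$ is smoothly reducible. If $m\ge2$ and $n-m\ge4$, some such map with bounded Hessians is irreducible.*

*(b) Let $m\ge2$ and $k=n-m\ge6$. A smooth manifold is diffeomorphic to the zero set of a convex uniformly regular map $R^n\to R^m$ if and only if it is the interior of a compact contractible smooth $k$-manifold.*

*Proof.* (a) For $k\le2$ use Proposition 2.1. For $k=3$ use Lemmas 5.1 and 4.2.

Let $m=1$ and put $p_t=\Lambda(0,-t)$. Then $h_1(p_t)=-t$ and $\|p_t\|\le t$, so $p_t/t$ has a limit point $d$ as $t\to\infty$. Convexity gives $-t\ge h_1(x)+\nabla h_1(x)^T(p_t-x)$. Hence $\nabla h_1(x)^Td\le-1$ for every $x$. Thus every line parallel to $d$ meets $F$ exactly once, and transversally. So $F\cong R^{n-1}$.

For each $k\ge4$ there is a compact contractible smooth $k$-manifold $C$ with $\pi_1(\partial C)\ne1$; see [11] for $k=4$ and [9] for $k\ge5$. Its interior is not simply connected at infinity. Mazur's example [11] satisfies the hypothesis of Lemma 5.3. For $k\ge5$, every compact contractible $C$ satisfies it. Indeed, $C\times[-1,1]$ is then contractible, has dimension at least 6, and has the simply connected double of $C$ as its boundary, so it is a ball [19]. Lemma 5.3 and Proposition 2.1 give the irreducible maps.

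(b) Necessity is Lemma 5.2. Sufficiency follows from Lemma 5.3 and the preceding paragraph. □

## 6. Manifolds that are not zero sets

Without convexity, the zero set need not be the interior of a compact manifold, as Lemma 3.2 shows. It is still not an arbitrary contractible manifold.

**Theorem 6.1.** *For every $k\ge4$ there is a contractible smooth $k$-manifold that is not homeomorphic to the zero set of any uniformly regular map $R^{k+m}\to R^m$, for any $m$.*

*Proof.* Take $C$ compact and contractible with $\pi_1(\partial C)\ne1$, as in Theorem 5.1. Put $C_1=C$. Obtain $C_{j+1}$ by attaching an outer collar to $C_j$ and then taking the boundary connected sum with $C$. The union $M=\bigcup C_j$ is a contractible open manifold.

The group $\pi_1(\partial C_j)$ is a free product of $j$ nontrivial groups. By Grushko's theorem it needs at least $j$ generators. Each added copy of $C$ retracts onto its attaching disc, so there is a retraction $\eta:M\setminus\operatorname{int}C_j\to\partial C_j$.

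Suppose $F$ is homeomorphic to $M$, and identify the two. Fix $j$. Choose a regular value $R$ of the norm on $F$ such that $C_j\subset\{\|x\|<R/2\}$. The hypersurface $F\cap\{\|x\|=R\}$ is homologous to $\partial C_j$ in $M\setminus\operatorname{int}C_j$. Each of its components bounds a compact region of $F$, and that region either contains $C_j$ or misses it. Accordingly, $\eta$ has degree $\pm1$ or $0$ on the component. So $\eta$ has degree $\pm1$ on some component $S$, and $\pi_1(S)\to\pi_1(\partial C_j)$ is onto.

Take a cubical grid in $R^n$ whose cubes have diameter $R/(4\kappa)$. Let $X$ be the union of the closed cubes that meet $S$. It is connected, and its number of edges is at most a constant $N(n,\kappa)$ that does not depend on $R$.

For $x\in X$ we have $\|x\|\ge3R/4$ and $\|H(x)\|\le R/4$, so $\|r(x)\|\ge R/2$. Thus $\eta\circ r$ is defined on $X$ and extends $\eta|_S$. It follows that $\pi_1(X)$ maps onto $\pi_1(\partial C_j)$. Hence $j\le N(n,\kappa)$ for every $j$, which is impossible. □

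**Remark 6.1.** The upper bound on $A$ is essential here. Every contractible open smooth $k$-manifold $M$ admits a diffeomorphism $\xi:M\times R\to R^{k+1}$; see [2, Theorem 1.3] for references. Define

$$h(\xi(p,t))=\int_0^t\|\partial_s\xi(p,s)\|\,ds .$$

Then $\|\nabla h\|\ge1$ and $h^{-1}(0)\cong M$. This is the analogue, for one constraint, of [2, Corollary 1.6].
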